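# Nontermination of Heuristic Search Value Iteration for Distributionally Robust POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakao, Jiang and Shen solve discounted distributionally robust partially observable Markov decision processes (DR-POMDP) with a variant of heuristic search value iteration (DR-HSVI), whose convergence they support numerically. We show that, in exact arithmetic, this algorithm can run forever. Our example has eight states and one ambiguous state-action pair with arbitrarily small radii. For every tolerance up to $1/8$ and every tie-breaking rule, both bounds stay a constant distance from the optimal value. The failure survives small perturbations that keep the zero probabilities and zero radii. We also prove that termination is undecidable, even when only the rewards vary, so no computable iteration bound covers the terminating instances. On the other hand, if all positive probabilities are at least $\lambda$, the gap comes within any fixed margin of the tolerance after a number of iterations polylogarithmic in $1/\lambda$, with the other parameters fixed. Logarithmically many iterations can be necessary.

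## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), a decision maker (DM) controls a system whose state she cannot see, and she acts on a belief about that state. Heuristic search value iteration (HSVI) (Smith and Simmons, 2004) is a standard method for the discounted problem. It keeps a lower and an upper bound on the value function and improves them along greedily chosen paths, called trials. It stops when the gap at the initial belief is at most a tolerance $\epsilon$. The number of trials is bounded in terms of $\epsilon$, the discount factor, the range of the rewards, and the numbers of actions and observations.

Nakao, Jiang and Shen (2021) introduce DR-POMDP, in which an adversarial nature selects the distribution of the transition-observation probabilities from a moment-based ambiguity set. Their solution method, DR-HSVI, extends HSVI to this model. In their Remark 2 they observe that the classical analysis does not apply, because nature has a continuum of choices, and they turn to numerical evidence of convergence.

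In this paper, we determine what kind of guarantee DR-HSVI can have. All results concern exact arithmetic and the mean absolute deviation ambiguity sets for which the algorithm is stated.

1. **The bounds need not converge** (Theorem 1). On an eight-state instance, DR-HSVI runs forever for every $\epsilon\le 1/8$, however ties are broken. With enough observations, it removes an arbitrarily small fraction of the initial gap. The ambiguity can be arbitrarily small, and the failure is stable under perturbations that keep the zero probabilities and zero radii.
2. **Termination is undecidable** (Theorem 2). This holds even when everything except the bounded rewards is fixed.
3. **A floor on the probabilities restores a guarantee** (Theorem 3). Suppose that all positive probabilities are at least $\lambda$. For any $\gamma>0$, the gap falls to $\epsilon+\gamma$ within $O((1+\log(1/\lambda))^{|\mathcal S|})$ trials, where $\mathcal S$ is the state space and the other parameters are fixed. Some instances need $\Omega(\log(1/\lambda))$ trials. A small change to nature's move enforces such a floor on every instance.

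The failure arises as follows. Nature minimizes the current lower bound, so her choices are the iterates of a cutting-plane method. We make the resulting beliefs approach a vertex of the simplex geometrically without reaching it. The upper bound is a convex hull of stored points. At a belief half as far from the vertex as all earlier ones on its edge, it retains half of the error at the vertex. The branch leading there always looks unresolved, and another branch is never explored.

Section 2 reviews related work, and Section 3 states the model and the algorithm. Section 4 gives the counterexample. Sections 5 and 6 present undecidability and the positive result, with proofs in Appendix A. Section 7 concludes.

## 2 Literature Review

Smith and Simmons (2004) prove that HSVI stops after at most
$$T\,\frac{(|\mathcal A||\mathcal Z|)^{T+1}-1}{|\mathcal A||\mathcal Z|-1}$$
updates. Here $\mathcal A$ and $\mathcal Z$ are the sets of actions and observations, and $T$ is the depth at which the discounted initial gap falls below $\epsilon$. Their proof counts the nodes of a finite tree. Horák et al. (2018) show that HSVI can fail on undiscounted goal problems. Our instances are discounted, and all of their trials have bounded length.

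Osogami (2015) proves convexity of the robust POMDP value function and gives a point-based method. Nakao et al. (2021) combine robust backups with the convex-hull upper bound and the search rule of HSVI. Bovy et al. (2024) relate robust POMDPs to partially observable stochastic games.

The closest convergence theorem is that of Horák et al. (2023) for one-sided games. They replace the convex hull by its Lipschitz envelope, lower the search thresholds, and prove termination by a packing argument. Delage et al. (2022) also use Lipschitz bounds for general zero-sum games. These results do not cover DR-HSVI, and we know of no earlier proof or disproof of its convergence. Theorem 1 shows that, without the envelope, lowering the thresholds does not help. The upper bound in Theorem 3 adapts the packing argument of Horák et al. (2023) to a multiplicative distance.

Madani et al. (2003) prove that exact threshold questions for discounted POMDPs are undecidable. Theorem 2 differs in that the approximation task given to the algorithm is solvable. Its proof simulates a counter machine by value iteration, following Balaji et al. (2019), from whom we take the device of removing negative coefficients with a common offset. The cutting-plane method mentioned above is that of Kelley (1960).

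## 3 Problem Description

An instance has finite sets $\mathcal S,\mathcal A,\mathcal Z$, rewards $r_{as}$, a discount factor $\beta\in(0,1)$ and an initial belief $b^0\in\Delta(\mathcal S)$. The ambiguity set of the pair $(a,s)$ contains the distributions of $p\in\Delta(\mathcal S\times\mathcal Z)$ with $\mathbb E|p-\bar p_{as}|\le c_{as}$ entrywise. We call the entries of $c_{as}$ *radii*, and we call the pair *ambiguous* if $c_{as}\ne0$. Let
$$\mathcal P_{as}=\{p\in\Delta(\mathcal S\times\mathcal Z):|p-\bar p_{as}|\le c_{as}\},\qquad \mathcal P_a=\prod_s\mathcal P_{as}.$$
For $p\in\mathcal P_a$, observation $z$ has probability $\Pr(z\mid b,p)=\sum_{s,s'}b_sp_s(s',z)$. The next belief $f(b,p,z)$ is proportional to $\sum_sb_sp_s(\cdot,z)$. Observations of probability zero are ignored. Define
$$U_V(b,a,p)=\sum_s b_sr_{as}+\beta\sum_z\Pr(z\mid b,p)\,V(f(b,p,z)),\qquad \mathcal LV(b)=\max_a\min_{p\in\mathcal P_a}U_V(b,a,p).$$
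If $V$ is convex, then $U_V$ is convex in $p$. By Jensen's inequality, nature's worst distribution can therefore be taken to be a point mass in $\mathcal P_a$, as it is in DR-HSVI. The operator $\mathcal L$ is a monotone contraction, and its fixed point $V^*$ is the convex optimal value function (Nakao et al., 2021, Theorems 1 and 2).

The algorithm stores a set $\Lambda$ of vectors and a set $\Upsilon$ of belief-value pairs. The lower bound is $\underline V(b)=\max_{\alpha\in\Lambda}\alpha^\top b$, and the upper bound $\overline V$ is the lower convex hull of $\Upsilon$. We write $\operatorname{gap}=\overline V-\underline V$ and $\theta_t=\epsilon\beta^{-t}$. The belief concentrated on $s$ is $e_s$.

**Algorithm 1 (DR-HSVI; Nakao et al., 2021, Algorithms 1–4).** Initially, $\Lambda$ contains the constant vector with entries $\max_a\min_sr_{as}/(1-\beta)$, and $\Upsilon=\{(e_s,V^{MDP}_s):s\in\mathcal S\}$. Here $V^{MDP}$ is the value when the state is observed and nature cooperates. While $\operatorname{gap}(b^0)>\theta_0$, run a *trial*, which is a call of Explore$(b^0,0)$.

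Explore$(b,t)$ returns at once if $\operatorname{gap}(b)\le\theta_t$. Otherwise it *expands* $b$:

1. For each $a$, choose $p^a\in\mathcal P_a$ minimizing $U_{\underline V}(b,a,\cdot)$.
2. Choose $a^*$ maximizing $U_{\overline V}(b,a,p^a)$, and put $p^*=p^{a^*}$.
3. Choose $z^*$ maximizing the weighted excess $\Pr(z\mid b,p^*)\,[\operatorname{gap}(f(b,p^*,z))-\theta_{t+1}]$.
4. Call Explore$(f(b,p^*,z^*),t+1)$.
5. (*Backup.*) Choose an action $a$ and vectors $\alpha^z\in\operatorname{Conv}(\Lambda)$, $z\in\mathcal Z$, maximizing $\alpha'^\top b$, where
$$\alpha'_s=r_{as}+\beta\min_{p\in\mathcal P_{as}}\sum_{s',z}p(s',z)\,\alpha^z_{s'}.\tag{1}$$
Add $\alpha'$ to $\Lambda$. We call it an *$a$-vector*.
6. Add $(b,\mathcal L\overline V(b))$ to $\Upsilon$.

Nakao et al. obtain the minimizers in (1) from the dual of a linear program. That program leaves them undetermined when $b_s=0$. We take the minimum at those states too, which ensures that $\alpha'$ is a valid lower bound.

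By the minimax theorem, Step 5 gives $\alpha'^\top b=\mathcal L\underline V(b)$. The bounds only improve over time. Monotonicity of $\mathcal L$ and convexity of $V^*$ give $\underline V\le V^*\le\overline V$ throughout. Pruning that leaves both bounds unchanged only restricts the tie-breaking, so our results cover it.

## 4 Failure of Convergence

**Theorem 1.** *Fix an integer $G\ge1$. For every sufficiently small $c>0$, there is an instance with $\beta=1/2$, eight states, five actions, $G+4$ observations, and one ambiguous pair with radii at most $c$, for which the following holds. For every $\epsilon\in(0,1/8]$ and every tie-breaking rule, DR-HSVI never terminates, and at all times*
$$\underline V(b^0)\le V^*(b^0)-\frac{G}{G+24}+O(c),\qquad \overline V(b^0)\ge V^*(b^0)+\frac{3G}{G+24}-O(c).$$
*The implied constants depend only on $G$. The same conclusions hold after any sufficiently small perturbation of the rewards, the positive nominal probabilities and the positive radii.*

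The initial gap of this instance is less than $4$. For large $G$ and small $c$, almost all of it remains forever.

### 4.1 Construction

The states are $o,h,u_1,u_2,d_1,d_2,g,k$, and $b^0=e_o$. One may think of $h$ as healthy, of $u_i$ as having an undiagnosed condition $i$, and of $d_i$ as awaiting treatment for it. The actions are $\mathsf{go},\mathsf{test},\mathsf{bet},\mathsf{treat}_1,\mathsf{treat}_2$. The observations are $z_0,z_1,z_2,z_h$ and $z_g^1,\dots,z_g^G$.

Let $W=G+24$, and let $\eta>0$ be small. In this section $\{i,j\}=\{1,2\}$.

| Pair $(a,s)$ | Reward | Next state and observation, with probability |
|---|---|---|
| $(\mathsf{go},o)$ | $0$ | see (2) |
| $(\mathsf{go},k)$ | $\eta$ | $(k,z_0)$: $1$ |
| $(\mathsf{test},h)$ | $3$ | $(k,z_0)$: $1$ |
| $(\mathsf{test},u_i)$ | $3$ | $(d_i,z_1)$ and $(k,z_0)$: $1/2$ each |
| $(\mathsf{bet},h)$, $(\mathsf{bet},g)$ | $0$ | $(d_1,z_1)$ and $(d_2,z_1)$: $1/2$ each |
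| $(\mathsf{treat}_i,d_i)$ | $16$ | $(k,z_0)$: $1$ |
| $(\mathsf{treat}_i,d_j)$ | $-8$ | $(k,z_0)$: $1$ |
| all other pairs | $0$ | $(k,z_0)$: $1$ |

The pair $(\mathsf{go},o)$ has probabilities
$$p(k,z_0)=p(g,z_g^l)=\frac1W,\quad p(u_i,z_i)=\frac9W,\quad p(u_i,z_h)=\frac{5y_i}W,\quad p(h,z_h)=\frac{5(1-y_1-y_2)}W,\tag{2}$$
for $i=1,2$ and $l=1,\dots,G$. Nominally $y_1=y_2=c/4$. The three entries with observation $z_h$ have radius $5c/W$, and all other radii are zero. Nature thus controls only the belief that follows $z_h$,
$$b(y)=(1-y_1-y_2)e_h+y_1e_{u_1}+y_2e_{u_2}.$$
She chooses $y$ from $\mathcal Y=\{y\ge0:\ y_1,y_2\le5c/4,\ y_1+y_2\le3c/2\}$.

We allow each reward, positive nominal probability and positive radius to be changed by at most $\eta/4$, with probabilities still summing to one. For small $\eta$, this only moves the three upper limits in $\mathcal Y$ slightly.

Section 6 needs a variant with a floor $\tau\in(0,c/4]$. There the data are unperturbed and the two entries $(u_i,z_h)$ have radius $5(c/4-\tau)/W$, so $\mathcal Y=[\tau,c/2-\tau]^2$. We treat both cases together by putting $\tau=0$ for the main instance. In both cases,
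$$[\tau,c/4]^2\subseteq\mathcal Y\subseteq[\tau,2c]^2,$$
and $\mathcal Y$ is closed under lowering coordinates as far as $\tau$.

Constants in $O(\cdot)$ depend only on $G$, and $x\approx x'$ means $x-x'=O(\eta)$. We first take $c$ small, and then take $\eta\le c$ small in terms of $c$ and $G$. About the thresholds we use only
$$\theta_t\ge0,\qquad\theta_t\to\infty,\qquad\theta_0\le\tfrac18,\quad\theta_1\le\tfrac14,\quad\theta_2\le\tfrac12.\tag{3}$$

Let $\mathcal F=\Delta(\{h,u_1,u_2\})$ and $\mathcal E=\Delta(\{d_1,d_2\})$. Working backward from the absorbing state $k$ gives the following values, up to $O(\eta)$.

| State $s$ | $k$ | $d_i$ | $u_i$ | $h$ | $g$ |
|---|---|---|---|---|---|
| $V^*(e_s)$ | 0 | 16 | 7 | 3 | 2 |
| $V^{MDP}_s$ | 0 | 16 | 7 | 8 | 8 |

Moreover, $V^*\approx4$ within $O(\eta)$ of the midpoint of $\mathcal E$, and $V^*\ge3-O(\eta)$ on $\mathcal F$. The initial gap at $e_o$ is at most $(166+8G)/(2W)+O(\eta)<4$.

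### 4.2 Properties of the Local Updates

A *cut of type $i$* is a $\mathsf{test}$-vector with $(\alpha_h,\alpha_{u_i},\alpha_{u_j})\approx(3,7,1)$. Define
$$D=V^*(e_k)-\underline V(e_k),\qquad H=r_{\mathsf{test},h}+\tfrac12V^*(e_k).$$
The number $H$ is fixed, while $D$ decreases during the run.

**Proposition 1.** *The following hold throughout every run.*

*(a) The initial vector is $\approx0$, and every $\alpha\in\Lambda$ has $\alpha_k\approx0$. If $(a,s)$ leads to $(k,z_0)$ with probability one, then every $a$-vector has $\alpha_s\approx r_{as}$.*

*(b) A backup uses $\mathsf{go}$ at $e_k$, a treatment on $\mathcal E$, and $\mathsf{test}$ on $\mathcal F$. At $e_{d_i}$ it uses $\mathsf{treat}_i$.*

*(c) Suppose that $\Lambda$ contains a $\mathsf{treat}_i$-vector, and that $b\in\mathcal F$ has $b_{u_i}>0$ and $b_{u_j}\le b_{u_i}/2$. Then a backup at $b$ creates a cut of type $i$ with $\alpha_h=H-D/2$ exactly.*

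*(d) Initially $\eta\le D\le3\eta$. No backup reduces $D$ by more than half. A backup at $e_o$ that uses $\mathsf{go}$ halves it exactly.*

*Proof.* (a) The initial vector has entries in $[-\eta/2,\eta/2]$. Also $V^*(e_k)=2r_{\mathsf{go},k}\in[3\eta/2,5\eta/2]$. Each backup gives
$$\alpha'_k=r_{ak}+\tfrac12\alpha^{z_0}_k,\tag{4}$$
so $\alpha_k\in[-\eta/2,5\eta/2]$ by induction. The last claim follows from (1).

(b) At $e_k$, all actions have the same transition, and $\mathsf{go}$ has the strictly largest reward. On $\mathcal E$, the better treatment is worth at least $4-O(\eta)$, and actions other than treatments are worth $\approx0$. At $e_{d_i}$ the better treatment is $\mathsf{treat}_i$. On $\mathcal F$, $\mathsf{test}$ is worth at least $3-O(\eta)$. Since $\underline V\le V^*$, $\mathsf{bet}$ is worth at most $2+O(\eta)$ there, and the remaining actions are worth $\approx0$.

(c) The action $\mathsf{test}$ has no ambiguity. Hence, for each observation $z$ of positive probability, $\alpha^z$ must be maximal at the next belief. After $z_0$ that belief is $e_k$, so $\alpha'_h=r_{\mathsf{test},h}+\underline V(e_k)/2=H-D/2$.

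After $z_1$, the belief lies in $\mathcal E$ and has mass at least $2/3-O(\eta)$ on $d_i$. By (a), the $\mathsf{treat}_i$-vectors are worth at least $8-O(\eta)$ there, and all other vectors at most $O(\eta)$. Thus $\alpha^{z_1}$ is a convex combination of $\mathsf{treat}_i$-vectors. It follows that $\alpha'_{u_i}\approx3+16/4$ and $\alpha'_{u_j}\approx3-8/4$.

(d) The initial range follows from the proof of (a). By (4),
$$\alpha'_k\le r_{\mathsf{go},k}+\tfrac12\underline V(e_k)=V^*(e_k)-D/2.$$
In a $\mathsf{go}$ backup at $e_o$, the vector $\alpha^{z_0}$ enters the objective only through a fixed positive multiple of $\alpha^{z_0}_k$. Therefore $\alpha^{z_0}_k=\underline V(e_k)$, and equality holds. ∎

**Proposition 2.** *We have $V^*(e_o)=(141+2G)/(2W)+O(c)$. As long as $e_g$ has not been expanded and no $\mathsf{bet}$-vector has been created,*
$$\underline V(e_o)\le\frac{141}{2W}+O(c),\qquad\overline V(e_o)\ge\frac{141+8G}{2W}-O(c).\tag{5}$$
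*Step 2 always selects $\mathsf{go}$ at $e_o$. Once a cut exists, so does the backup at $e_o$.*

*Proof.* For $V\in\{\underline V,V^*,\overline V\}$ and every feasible $p$,
$$U_V(e_o,\mathsf{go},p)\approx\frac{9V(e_{u_1})+9V(e_{u_2})+5V(b(y))+G\,V(e_g)}{2W}.\tag{6}$$
Every other action is worth $\approx0$ at $e_o$. Since $\overline V(e_{u_i})\approx7$, and a cut of type $i$ gives $\underline V(e_{u_i})\approx7$, the claims about $\mathsf{go}$ follow. Convexity and the lower bound on $\mathcal F$ give $V^*(b(y))=3+O(c)$, which yields the value of $V^*(e_o)$.

Without $\mathsf{bet}$-vectors, $\underline V(e_g)\approx0$ by Proposition 1(a). Each $\mathsf{go}$-vector satisfies $\alpha_o\le U_{\underline V}(e_o,\mathsf{go},p)$, and all other vectors have $\alpha_o\approx0$. Using $\underline V\le V^*$ in the first three terms of (6) proves the first inequality.

If $e_g$ has not been expanded, then $\overline V(e_g)\approx8$, because $e_g$ is a vertex. Likewise, $\overline V(e_o)$ is the least value stored at $e_o$. Each such value, including the initial one, is at least $\min_pU_{\overline V}(e_o,\mathsf{go},p)$. Using $\overline V\ge V^*$ in the first three terms of (6) proves the second inequality. ∎

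Under (5), the gap at $e_o$ is at least $4/25-O(c)>3/20>\theta_0$, so another trial starts.

### 4.3 Forward Exploration

The *score* of an observation at $e_o$ is $W$ times its weighted excess. The observations $z_g^l$ always have score at most $8+O(\eta)$, and $z_0$ has score at most $O(\eta)$.

**Proposition 3.** *The first two trials expand $e_{u_1}$ and $e_{u_2}$, one each. The trial through $e_{u_i}$ expands only $e_o$, $e_{u_i}$, $e_{d_i}$ and possibly $e_k$. It creates a $\mathsf{treat}_i$-vector and one cut, which has type $i$.*

*Proof.* The score of $z_h$ is at most $40+O(\eta)$, whichever $y$ is chosen. In the first trial, $z_1$ and $z_2$ have scores $\approx9(7-\theta_1)>60$. One of them, say $z_i$, is therefore selected.

At $e_{u_i}$, Step 2 selects $\mathsf{test}$, which is worth $\approx7$ against $\approx0$ for the other actions. Step 3 selects $z_1$, since the gap is $\approx16$ at $e_{d_i}$ and $\approx0$ at $e_k$. Thus $e_{d_i}$ is expanded, and all deeper beliefs equal $e_k$. By Proposition 1, the backup at $e_{d_i}$ creates a $\mathsf{treat}_i$-vector, and the following backup at $e_{u_i}$ creates a cut of type $i$.

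In the second trial, $z_i$ has score at most $O(\eta)$, while $z_j$ has score $\approx9(6-\theta_1)>51$. The same argument applies to $j$. ∎

From now on, $z_1$ and $z_2$ have scores at most $O(\eta)$. We show that each further trial also creates exactly one cut. Let $D_n$ be the value of $D$ just before the cut of trial $n$ is created, and put $\delta_n=D_{n-2}-D_{n-1}$.

For $n\ge3$, let $i$ be the type of the cut from trial $n-1$. We call trial $n$ *regular* if it has the following two properties.

- It selects $z_h$ and expands $b^n=b(y^n)$, where
$$y^n_i=\tau,\qquad y^n_j=(1+O(\eta))\,\delta_n/12.\tag{7}$$
- All its deeper beliefs lie in $\mathcal E\cup\{e_k\}$, and its backup at $b^n$ creates a cut of type $j$.

**Proposition 4.** *Let $n\ge3$. If trials $3,\dots,n-1$ are regular and $\tau\le\eta\delta_n$, then trial $n$ takes place and is regular.*

*Proof.* So far $e_g$ has not been expanded. By Proposition 1(b), there is no $\mathsf{bet}$-vector, and the only $\mathsf{test}$-vectors are the $n-1$ cuts. Trial $n$ therefore takes place, by Proposition 2.

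A $\mathsf{go}$ backup at $e_o$ occurs between any two consecutive cuts. Proposition 1(d) gives $0<D_{m+1}\le D_m/2$, and hence $D_{m-2}/2\le\delta_m\le D_{m-2}$. Consequently, for indices between $3$ and $n$,
$$0<\delta_m\le3\eta,\qquad\delta_{m+1}\le\delta_m,\qquad\delta_{m+2}\le\delta_m/2.\tag{8}$$

*Nature's choice.* On $\mathcal F$, the cuts are at least $1-O(\eta)$ and all other vectors are $\approx0$. Nature therefore minimizes $\max(\varphi_1,\varphi_2)$ over $\mathcal Y$, where $\varphi_l(y)$ is the largest value at $b(y)$ of a cut of type $l$.

Each cut has slope $\approx4$ in the coordinate of its own type and slope $\approx-2$ in the other. The types alternate, and the intercepts $H-D_m/2$ increase with $m$. With $\omega=H-D_{n-2}/2$, we obtain for $y\ge0$
$$\begin{aligned}\varphi_i(y)&=\omega+\delta_n/2+4y_i-2y_j+O(\eta\|y\|_1),\\ \varphi_j(y)&=\omega-2y_i+4y_j+O(\eta\|y\|_1).\end{aligned}\tag{9}$$
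The implied constants come from Proposition 1 and do not depend on $n$.

Every cut strictly decreases in the direction $(-1,-1)$. A minimizer must therefore have $y_i=\tau$ or $y_j=\tau$. If $y_j=\tau$, the objective is at least $\varphi_i(\tau,\tau)$, because $\varphi_i$ increases in $y_i$.

On the line $y_i=\tau$, the function $\varphi_i$ strictly decreases in $y_j$ and $\varphi_j$ strictly increases. By (9) and $\tau\le\eta\delta_n$, we have $\varphi_i(\tau,\tau)>\varphi_j(\tau,\tau)$. The two functions thus cross at a unique point with $y_j>\tau$, where their value is below $\varphi_i(\tau,\tau)$. By (9), this point satisfies (7). By (8), it lies in $[\tau,c/4]^2\subseteq\mathcal Y$. It is therefore the unique minimizer $y^n$, and $\underline V(b^n)\approx3$.

*The upper bound at $b^n$.* Write $b^n$ as any convex combination of stored beliefs. Since $\mathcal F$ is a face of the simplex, only $e_h,e_{u_1},e_{u_2}$ and $b^3,\dots,b^{n-1}$ can have positive weight. We split those other than $e_h$ into two groups.

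- The belief $e_{u_j}$ and the beliefs $b^m$ with $m\equiv n\pmod2$ have $u_j$-coordinate at least $(2-O(\eta))y_j^n$, by (7) and (8). Their total weight is at most $1/2+O(\eta)$.
- The belief $e_{u_i}$ and the remaining $b^m$ have $u_i$-coordinate at least $\delta_n/13$. Their total weight is at most $13\tau/\delta_n\le13\eta$.

Hence $e_h$ has weight at least $1/2-O(\eta)$. It has never been expanded, so its stored value is $\approx8$. Every other value involved is at least $3-O(\eta)$, since it bounds $V^*$ from above. Therefore
$$\overline V(b^n)\ge\tfrac{11}2-O(\eta),\qquad\operatorname{gap}(b^n)\ge\tfrac52-O(\eta).$$

*The rest of the trial.* The score of $z_h$ is at least $5(5/2-1/4)-O(\eta)>11$, which exceeds all other scores. Thus $b^n$ is selected and expanded. By the transition table, all deeper beliefs lie in $\mathcal E\cup\{e_k\}$. Finally, $y^n_j>0$ and $y_i^n\le y^n_j/2$, so Proposition 1(c) gives a cut of type $j$. ∎

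*Proof of Theorem 1.* For $\tau=0$, the condition $\tau\le\eta\delta_n$ always holds. By Propositions 3 and 4, every trial $n\ge3$ takes place and is regular. The belief $e_g$ is never expanded, and no $\mathsf{bet}$-vector is created. Proposition 2 gives the two bounds. The argument has allowed for the perturbations throughout. ∎

**Remark 1.** The proof uses only (3). Lowering the search thresholds therefore does not repair the algorithm.

**Remark 2.** Nontermination occurs for every $\beta\in(1/2,1)$ as well. In the unperturbed instance, multiply all probabilities and radii by $1/(2\beta)$. Send the remaining mass, with a new observation, to a new absorbing state with zero rewards. Both bounds are always zero at that state, so it is selected only when the trial would end anyway. On the old beliefs, $U_{\underline V}$ and $U_{\overline V}$ are unchanged. Each run thus corresponds to a run on the original instance with thresholds $\epsilon\beta^{-t}$, which satisfy (3).

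## 5 Undecidability of Termination

One might still hope to recognize the bad instances, or to bound the number of trials on all the others. Neither is possible.

**Theorem 2.** *There are fixed sets $\mathcal S,\mathcal A,\mathcal Z$, fixed rational nominal probabilities and radii, and a fixed initial belief such that the following holds for $\beta=1/2$ and $\epsilon=1/8$. Under any tie-breaking rule, it is undecidable whether DR-HSVI terminates on given rational rewards in $[-8,16]$. Moreover, no computable function of the rewards bounds the number of trials on all terminating instances.*

The proof is in Appendix A. In the instance of Section 4, the backup that ends each trial performs one step of value iteration at $k$. We add states on which the same backups simulate a counter machine, together with a second copy of the action $\mathsf{go}$. The backup first prefers this copy when the machine halts. The resulting vector closes the gap at $e_g$, and the algorithm stops.

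## 6 Case of Probabilities Bounded Away from Zero

In both negative results, nature uses positive probabilities that tend to zero. We now show that this is necessary for the gap to stay a constant above the tolerance.

Let $R=(\max r_{as}-\min r_{as})/(1-\beta)$ and $0<\gamma\le R$. Let $T\ge1$ be the least integer with $\epsilon\beta^{-T}\ge R$, and define
$$\zeta=\frac{\gamma}{4R\,(2|\mathcal Z|)^T},\qquad N(\lambda)=T\left(2+\frac{2T\ln(1/\lambda)}{\zeta}\right)^{|\mathcal S|}.$$

**Theorem 3.** *The following hold under any tie-breaking rule.*

*(a) Suppose that every positive entry of $b^0$, and of every element of every $\mathcal P_{as}$, is at least $\lambda>0$. Then at most $N(\lambda)$ trials of DR-HSVI start with $\operatorname{gap}(b^0)>\epsilon+\gamma$.*

*(b) For an arbitrary instance, fix $\hat p^a$ in the relative interior of each $\mathcal P_a$. In Step 1, replace the minimizer $p^a$ by $(1-\zeta)p^a+\zeta\hat p^a$. Then the bound in (a) holds, with $\lambda$ the least positive entry of $b^0$ and of the vectors $\zeta\hat p^a$.*

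*(c) There are instances satisfying the hypothesis of (a), with $\lambda\to0$, on which $\Omega(\log(1/\lambda))$ trials start with $\operatorname{gap}(b^0)>\epsilon+\gamma$. They differ only in their radii and have eight states, $\beta=1/2$, $\epsilon=1/8$ and $\gamma=1/40$.*

The proof is in Appendix A. The hypothesis of (a) holds for some $\lambda$ whenever every positive radius is smaller than its nominal probability. By (b), the modified algorithm terminates on every instance if its outer loop stops at gap $\epsilon+\gamma$.

## 7 Conclusion

The termination guarantee of HSVI does not extend to DR-HSVI, even under arbitrarily small ambiguity, and termination is undecidable. The cause is the behavior of the convex-hull upper bound near the boundary of the belief simplex. Keeping nature's positive probabilities away from zero restores convergence up to the tolerance.

These results do not contradict the experiments of Nakao et al. (2021). In floating-point arithmetic, the beliefs $b^n$ eventually become indistinguishable from $e_h$, and the run then depends on rounding. We leave open the exact power of $\log(1/\lambda)$ in Theorem 3, and whether the original stopping test, with $\gamma=0$, is always met under the hypothesis of part (a).

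## Appendix A. Proofs of Theorems 2 and 3

### Proof of Theorem 2

A counter machine has finitely many nonnegative integer counters and finitely many instructions. An instruction does one of three things:

- it increments a counter and jumps;
- it branches on whether a counter is positive, and decrements it if so;
- it is the instruction $\mathrm{halt}$, which repeats forever.

There is a fixed machine for which halting is undecidable, given the initial value $\nu$ of the first counter with the other counters zero (Minsky, 1967). By prepending dummy instructions, we may assume that it takes at least two steps to reach $\mathrm{halt}$.

We start from the unperturbed instance of Section 4 with $G=1$, $W=25$, $\tau=0$, and small rational $c$ and $\eta$. None of the constants below depends on $\nu$.

**Step 1: the machine as an averaging recursion.** Let $I$ consist of the instructions, the counters, and two further indices $\mathrm{run}$ and $\mathrm{nil}$. Encode a configuration as $x\in\mathbb R^I$. The instruction coordinates indicate the current instruction, the counter coordinates hold the counter values, $x_{\rm run}=1-x_{\rm halt}$, and $x_{\rm nil}=0$.

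If instruction $q$ tests counter $v$, its two branches have indicators $\min(x_q,x_v)$ and $x_q-\min(x_q,x_v)$. Also, $x_{\rm run}$ is the sum of the indicators of the nonhalting instructions. Each coordinate of the next configuration is thus a fixed linear combination of coordinates of $x$ and their pairwise minima. For $i,j\in I$, put
$$\psi_{ij}(x)=\tfrac12(x_i+x_j)+c\,|x_i-x_j|.$$
Then $\psi_{ii}(x)=x_i$, and $\min(x_i,x_j)$ is a rational linear combination of $\psi_{ii},\psi_{jj},\psi_{ij}$.

Let $x^m$ be the configuration after $m$ steps, divided by $8(\nu+1)$, so that $x^0\in[0,1/8]^I$. By positive homogeneity, there are fixed rational numbers $M_{l,ij}$ with
$$x^{m+1}_l=\sum_{i,j}M_{l,ij}\,\psi_{ij}(x^m).$$
Since $\psi_{\rm nil,nil}(x^m)=0$, we can adjust its coefficients so that $\sum_{i,j}M_{l,ij}=0$ for every $l$. Fix a rational $\xi>0$ for which all the numbers $\pi_{l,ij}=|I|^{-2}+\xi M_{l,ij}$ are nonnegative. For each $l$, they sum to one.

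Define vectors $Y^n$, indexed by $I\cup I^2$, by
$$Y^0_l=1,\qquad Y^0_{ij}=1+\psi_{ij}(x^0),\qquad Y^{n+1}_l=\sum_{i,j}\pi_{l,ij}Y^n_{ij},\qquad Y^{n+1}_{ij}=\psi_{ij}(Y^n|_I).$$
All entries lie in $[1,9/8]$, because $c\le1/2$.

Adding a constant to all coordinates of $x$ adds that constant to $\psi_{ij}(x)$. By induction in steps of two, $Y^n|_I$ is a constant vector for even $n$, and a constant vector plus $\xi^mx^m$ for $n=2m-1$. For $n\ge1$ we have $Y^n_{ll}=Y_l^{n-1}$. Together with the definition of $Y^0$, this gives
$$Y^n_l+Y^n_{ll}=C_n+\xi^mx_l^m,\qquad m=\lceil n/2\rceil,\quad n\ge0,\tag{10}$$
where $C_n$ does not depend on $l$.

**Step 2: the instance.** Add the states $I\cup I^2$. Under $\mathsf{go}$, a new state $s$ pays $\eta(2Y_s^0-Y_s^1)$, emits $z_0$, and moves as follows.

- State $l\in I$ moves to $(i,j)$ with probability $\pi_{l,ij}$.
- State $(i,i)$ moves to $i$.
- State $(i,j)$ with $i\ne j$ moves to $i$ or $j$, with nominal probabilities $1/2$ and radii $c$.

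Under the other four actions, the new states pay zero and lead to $(k,z_0)$.

Next add an action $\mathsf{go}'$ that copies $\mathsf{go}$, and make three changes.

- At $o$, replace the outcome $(k,z_0)$ by two outcomes of probability $1/50$, both with observation $z_0$. Their states are $\mathrm{halt}$ and $(\mathrm{halt},\mathrm{halt})$ under $\mathsf{go}$, and $\mathrm{run}$ and $(\mathrm{run},\mathrm{run})$ under $\mathsf{go}'$.
- Set $r_{\mathsf{go},o}=\eta x^0_{\rm run}/50$ and $r_{\mathsf{go}',o}=0$.
- Set $r_{\mathsf{go}',g}=8$.

Only the rewards depend on $\nu$, and they lie in $[-8,16]$. The initial vector is zero. The set $K=I\cup I^2\cup\{k\}$ is closed under all transitions, and its rewards lie in $[0,5\eta/4]$. Both bounds are therefore $\approx0$ on $\Delta(K)$, and no belief there is ever expanded.

**Step 3: the run until a backup uses $\mathsf{go}'$.** Put $Y_k^n=1$ and
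$$A^n=2\eta\,(Y^0-2^{-n}Y^n)\in\mathbb R^K.$$
Then $A^0=0$, and $A^n$ strictly increases with $n$ in every coordinate.

Suppose that a $\mathsf{go}$ backup has $\alpha^{z_0}|_K=A^n$. At each $s\in K$, the minimum in (1) equals $2\eta(Y^1_s-2^{-n}Y^{n+1}_s)$. At unambiguous states this follows from linearity. At $(i,j)$ with $i\ne j$, the minimum is $\frac12(A_i^n+A_j^n)-c|A_i^n-A_j^n|$, and the formula follows from $Y_i^0=Y_j^0=Y^1_{ij}=1$. Halving and adding the reward gives $\alpha'|_K=A^{n+1}$.

We prove two statements by simultaneous induction, up to the first backup that uses $\mathsf{go}'$.

1. The run follows Propositions 3 and 4, and (5) holds.
2. After $n$ backups at $e_o$, the next one has $\alpha^{z_0}|_K=A^n$.

For the first statement, we check the effect of the changes on Section 4. The action $\mathsf{go}'$ is worth $\approx0$ on $\mathcal F\cup\mathcal E$, so it alters none of the comparisons made there. At $e_o$, Step 2 of the algorithm may select either $\mathsf{go}$ or $\mathsf{go}'$. Their outcomes differ only after $z_0$, where both bounds are $\approx0$. We still have $V_g^{MDP}\approx8$, and $\underline V(e_g)\approx0$ as long as there are no $\mathsf{bet}$- or $\mathsf{go}'$-vectors. The values $V^*(e_g)$ and $V^*(e_o)$ change, but they are not used in (5) or in Propositions 3 and 4. Finally, the exact halving in Proposition 1(d) follows from the second statement, since $A_k^n=2\eta(1-2^{-n})$.

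For the second statement, note that $\mathsf{go}$-vectors are created only at $e_o$. When $n=0$, all vectors vanish on $K$. When $n\ge1$, the $\mathsf{go}$-vectors restrict to $A^1,\dots,A^n$. Every other vector satisfies, for $s\in K$,
$$\alpha_s\le\tfrac12A^n_k=\eta(1-2^{-n})<2\eta\left(1-\tfrac98\,2^{-n}\right)\le A_s^n.$$
The latest $\mathsf{go}$-vector is thus the unique maximizer at every belief in $\Delta(K)$, and it must be chosen as $\alpha^{z_0}$. This completes the induction.

In the backup at $e_o$ in trial $n+1$, the values of $\mathsf{go}$ and $\mathsf{go}'$ differ only in the reward and the $z_0$ term. By (10), the first value minus the second is
$$\frac{\eta}{50}\,2^{-n}\xi^m\,(x^m_{\rm run}-x^m_{\rm halt}),\qquad m=\lceil n/2\rceil.\tag{11}$$
If the machine never halts, (11) is always positive. Then $\mathsf{go}'$ is never used in a backup, and DR-HSVI runs forever.

**Step 4: halting.** Suppose that the machine reaches $\mathrm{halt}$ after exactly $m\ge2$ steps. Then (11) first becomes negative in trial $2m$. That trial creates a $\mathsf{go}'$-vector, so $\underline V(e_g)\ge8$ afterward.

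The average of two cuts of different types shows that $\underline V\ge3-O(\eta)$ on $\mathcal F$. If trial $2m+1$ takes place, then by (6) its final backup gives
$$\underline V(e_o)\ge149/50-O(\eta).$$

For the upper bound, consider trial 3. The belief $b^3$ is within $O(\eta)$ of $e_h$, and at that time $\overline V\approx16$ on $\mathcal E$. The trial therefore selects $\mathsf{bet}$ at $b^3$. It then expands the midpoint of $\mathcal E$, where the gap is $\approx12$. Its updates give $\overline V\approx4$ at the midpoint and then $\overline V(b^3)\approx3$.

Taking $y=y^3$ in (6), for both $\mathsf{go}$ and $\mathsf{go}'$, shows that every later update at $e_o$ gives
$$\overline V(e_o)\le149/50+O(\eta).$$
The gap after trial $2m+1$ is thus $O(\eta)<1/8$.

DR-HSVI therefore stops after $2m$ or $2m+1$ trials if the machine halts after $m$ steps, and it never stops otherwise. This proves undecidability. A computable bound on the number of trials would bound $m$ computably in $\nu$, and would also decide halting. ∎

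### Proof of Theorem 3

Put $\gamma_t=\gamma(2|\mathcal Z|)^{-t}$, so that $\zeta R=\gamma_T/4$. All stored values and all entries of vectors in $\Lambda$ lie in one interval of length $R$. In particular, beliefs are expanded only at depths $t<T$.

**Parts (a) and (b).** In both cases, the vectors $p^a$ used in the search have positive entries at least $\lambda$, and
$$U_{\underline V}(b,a,p^a)\le\min_{p\in\mathcal P_a}U_{\underline V}(b,a,p)+\gamma_T/4.\tag{12}$$
This is immediate in (a). In (b), the support of $\hat p^a$ contains the support of every element of $\mathcal P_a$. Inequality (12) holds because $U_{\underline V}(b,a,\cdot)$ is convex and varies by at most $R$.

Consider a trial that starts with $\operatorname{gap}(b^0)>\epsilon+\gamma$. Let $\underline V,\overline V$ be the bounds at its start, which do not change during the forward pass. The trial ends at a belief whose gap is at most its threshold. Hence there is a last depth $t<T$ at which the visited belief $b$ satisfies $\operatorname{gap}(b)>\theta_t+\gamma_t$. We *charge* the trial to $(b,t)$.

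The successor selected at $b$ has weighted excess at most $\gamma_{t+1}$. By Step 3, so does every other successor. Let $\underline V',\overline V'$ be the bounds after the trial. Monotonicity, Step 2 and (12) give
$$\overline V'(b)\le\mathcal L\overline V(b)\le U_{\overline V}(b,a^*,p^*),\qquad \underline V'(b)\ge\mathcal L\underline V(b)\ge U_{\underline V}(b,a^*,p^*)-\gamma_T/4.$$
Subtracting and using $\theta_t=\beta\theta_{t+1}$, we obtain
$$\overline V'(b)-\underline V'(b)\le\theta_t+|\mathcal Z|\gamma_{t+1}+\gamma_T/4\le\theta_t+\tfrac34\gamma_t.\tag{13}$$

Let $\kappa=\zeta/2$, and suppose that a belief $b'$ satisfies $b'\ge(1-\kappa)b$ entrywise. Then $b'=(1-\kappa)b+\kappa b''$ for some belief $b''$. At any later time, convexity gives $\overline V(b')\le\overline V(b)+\kappa R$. Evaluating at $b'$ a vector that is maximal at $b$ gives $\underline V(b')\ge\underline V(b)-\kappa R$. Since $2\kappa R=\gamma_T/4$, (13) yields $\operatorname{gap}(b')\le\theta_t+\gamma_t$. No later trial is therefore charged to $(b',t)$.

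By Bayes' rule, every positive coordinate of a belief at depth $t<T$ is at least $\lambda^{t+1}\ge\lambda^T$. Label coordinate $s$ by $\lfloor\ln(1/b_s)/\kappa\rfloor$, or by $\infty$ if $b_s=0$. Each coordinate has at most $2+T\ln(1/\lambda)/\kappa$ possible labels. Two beliefs with the same labels satisfy $b'\ge e^{-\kappa}b\ge(1-\kappa)b$. Thus at most one trial is charged to each combination of a depth and a label vector, which gives the bound $N(\lambda)$.

**Part (c).** Use the variant of Section 4 with floor $\tau>0$, with $G=1$, and with $c$ and $\eta$ fixed. For small $\tau$, all positive probabilities are at least $\lambda=\tau/5$.

The gap at $e_k$ is $D\le3\eta<1/8$, so $e_k$ is never expanded. Each of the first two trials, and each regular trial, therefore makes at most three backups. Proposition 1(d) gives $D_m\ge\eta8^{-m}$, and hence $\delta_n\ge D_{n-2}/2\ge\eta8^{-n}$.

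By Proposition 4, every trial with $3\le n\le\log_8(\eta^2/\tau)$ takes place and is regular. By (5), each of these trials starts with a gap above $3/20=\epsilon+\gamma$. Their number is $\Omega(\log(1/\lambda))$. ∎
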